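# Characterizing the Learnability of Strategic Classification via Counterfactual Correctness

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that allocate loans or admissions are gamed by the people they score, and each person's capacity to game is hidden from the decision-maker. Shao, Blum and Montasser (2023) showed that neither the VC dimension nor the Littlestone dimension governs learning in this model, and asked whether some combinatorial measure does. We answer their question for ball manipulations, over any metric space and any hypothesis class. Whenever the learner sees at least the manipulated features, we identify dimensions that equal the optimal mistake bound, decide whether regret can be sublinear, and give the PAC sample complexity at fixed accuracy up to constants. Our main tool is counterfactual correctness: an agent's true label determines which classifiers would have done at least as well as which others, so deployed classifiers bound the losses of undeployed ones. For a known manipulation graph, we also determine the minimax regret of every class up to a logarithmic factor.

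## 1 Introduction

People who are scored by a classifier often alter their features to obtain a favorable decision (Hardt et al., 2016). How far they can do so depends on resources that the decision-maker does not observe. Shao et al. (2023) model this by letting each agent move within a ball of personal, unknown radius. A learner must then deploy classifiers and watch what happens, since it cannot compute how a past agent would have fared under a different rule.

The classical measures of complexity fail here. Shao et al. give classes of VC and Littlestone dimension one that are arbitrarily hard to learn. Their upper bounds depend on the cardinality of the class, and they pose the existence of a combinatorial characterization as an open problem.

Other work provides such characterizations when more is known about the agents. The strategic VC dimension governs PAC learning when each training agent's manipulation set is available (Zhang and Conitzer, 2021; Sundaram et al., 2023). The strategic Littlestone dimension gives the deterministic mistake bound when all agents share a known manipulation graph (Ahmadi et al., 2024). For a known graph, Hutton et al. (2026) obtain regret $O(\sqrt{T\log|\mathcal H|})$ for finite classes $\mathcal H$. These results do not cover hidden, personal radii.

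We draw on an idea from the evaluation of ML-assisted decisions. Zhang et al. (2026) bound the effect of a model that was never trialed by means of **counterfactual correctness**. The true label orients a comparison between models, the closest trialed models on the appropriate side supply a bound, and a neutral prediction links the comparison to a control arm. Each of these has a counterpart in strategic classification, and we use them to make four contributions: (i) We determine the optimal deterministic mistake bound exactly, and show that seeing the original features after the decision never lowers it. (ii) We characterize the classes that admit sublinear regret. (iii) We characterize the PAC learnable classes. (iv) For known graphs, we give nearly matching regret bounds for all classes, finite or infinite, with no dependence on the degree.

Our results need the manipulation sets available at each point to be nested, as balls are. Appendix G discusses related work and credits the techniques we borrow.

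## 2 Setup & Interaction Model

**Notation:** We identify a classifier with the set $f\subseteq\mathcal X$ that it labels positive. The hypothesis class $\mathcal H$ is nonempty. For a finitely supported distribution $\pi$, we write $g(\pi)=\sum_h\pi(h)g(h)$. We adopt the usual measurability conventions of learning theory.

**Problem Setup:** We follow Shao et al. (2023). Each $x\in\mathcal X$ has a known nonempty family $\mathcal U(x)$ of manipulation sets, all containing $x$. An agent is a triple $(x,u,y)$ with $u\in\mathcal U(x)$ and $y\in\{\pm1\}$. The set $u$ is never revealed.

A classifier $f$ *accepts* the agent ($\hat y=+1$) if $u\cap f\ne\varnothing$, and otherwise *rejects* it ($\hat y=-1$). Its loss is $\ell(f)=\mathbf 1\{\hat y\ne y\}$. The agent presents $\Delta=x$ if $x\in f$ or if it is rejected, and otherwise presents some $\Delta\in u\cap f$. Our upper bounds allow any such choice. For balls, our lower bounds hold for agents who choose a nearest point whenever one exists.

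In each round the learner deploys any classifier and then sees $y$ and $\hat y$. The four settings, from easiest to hardest, differ in what else it sees:

- $(x,\Delta)$: $x$ before deployment, and $\Delta$ afterwards.
- $(\perp,(x,\Delta))$: both $x$ and $\Delta$ afterwards.
- $(\perp,\Delta)$: only $\Delta$.
- $(\perp,\perp)$: nothing.

We call the first three the *observed settings*.

> **Example 2.1 (Loan Screening).** An applicant has a credit file $x$ and a private budget $r$ for improving its appearance, so $u$ is the ball of radius $r$ around $x$. The label records whether the applicant is creditworthy. A lender who sees only the submitted file is in setting $(\perp,\Delta)$.

**Our Goal:** A sequence or distribution of agents is *realizable* if some $h\in\mathcal H$ has zero loss on it. For every $\mathcal H$ and $\mathcal U$, we seek to characterize three quantities.

- The *mistake bound* $M$ is the least worst-case number of errors of a deterministic learner on realizable sequences.
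- The *regret* $\mathrm{Reg}(T)$ is the minimax value of $\mathbb E\sum_{t\le T}\ell_t(f_t)-\min_{h\in\mathcal H}\sum_{t\le T}\ell_t(h)$, for a randomized learner facing a fixed sequence.
- The *sample complexity* $n(\varepsilon)$ is the least number of i.i.d. agents that, for every distribution, suffices to output with probability $3/4$ a classifier whose risk (expected loss) is within $\varepsilon$ of the infimum over $\mathcal H$. We write $n_0(\varepsilon)\le n(\varepsilon)$ for its restriction to realizable distributions.

## 3 Structural Assumptions and Dimensions

The following assumption is in force throughout.

**Assumption 3.1 (Nested manipulations).** Each $\mathcal U(x)$ is linearly ordered by inclusion.

It holds for balls in any metric. It also holds for a known graph, where $\mathcal U(x)$ has a single member. Our second assumption holds for balls because the radius may be zero. We use it only in Theorem 4.1.

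**Assumption 3.2 (Immobile agents).** For every $x$, we have $\{x\}\in\mathcal U(x)$.

**Definition 3.1 (Levels).** The *level* of $f$ at $x$ is the family of manipulation sets that it rejects:
$$\rho_f(x):=\{u\in\mathcal U(x):u\cap f=\varnothing\}.$$

Levels at $x$ are initial segments of a chain, so they are linearly ordered by inclusion. We denote this order by $\le$. For balls it is essentially the order of the distances from $x$ to $f$. The next fact is immediate.

**Proposition 3.1 (Counterfactual correctness).** Suppose $\rho_f(x)\le\rho_g(x)$. Whatever the hidden set $u$, we have $\ell(f)\le\ell(g)$ if $y=+1$, and $\ell(g)\le\ell(f)$ if $y=-1$.

> **Example 2.1 (continued).** Suppose three rules require effort 1, 3 and 5 from an applicant who is not creditworthy. The second rule is deployed and accepts. The first would also have erred, and the outcome under the third is unknown. The lender cannot even compute this order, because the applicant's manipulation has concealed $x$.

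We now define the measures that answer the question.

**Definition 3.2 (Dimensions).**

1. Let $\Pi(m)$ be the supremum, over $x_1,\dots,x_m$ with repeats allowed, of the number of vectors $(\rho_h(x_1),\dots,\rho_h(x_m))$ with $h\in\mathcal H$. The *level dimension* is $D:=\sup\{m\ge0:\Pi(m)\ge2^m\}$. We also write $K:=\Pi(1)$.
2. For $V\subseteq\mathcal H$, let $L(V)$ be the Littlestone dimension of the functions $(x,u)\mapsto\mathbf 1\{u\cap h\ne\varnothing\}$, $h\in V$. Thus $L(V)\ge k+1$ if some manipulation set $u$ splits $V$ into those members that meet $u$ and those that miss it, both with $L\ge k$.
3. The *fan dimension* satisfies $S(V)\ge k+1$ if there is a manipulation set $u$ such that
$$S(\{h\in V:h\cap u\ne\varnothing\})\ge k\quad\text{and}\quad S(\{h\in V:z\notin h\})\ge k\ \text{ for every }z\in u.$$
4. The *piercing number* $\tau$ is the least $k\ge1$ such that every manipulation set $u$ has a subset $P_u$ of at most $k$ points meeting every $h\in\mathcal H$ that meets $u$.

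Both $L(V)$ and $S(V)$ equal $-1$ for empty $V$ and are otherwise at least $0$. We write $L=L(\mathcal H)$ and $S=S(\mathcal H)$. Any of these quantities may be infinite.

Since $\Pi$ is nondecreasing, $K<2^{D+1}$ when $D$ is finite. Binary search over the levels at one point shows that $K<2^{L+1}$ when $L$ is finite.

## 4 Learnability Bounds

This section states our main results. All proofs are in the Appendix.

**Theorem 4.1 (Mistake bounds).** In setting $(x,\Delta)$, we have $M=L$. Under Assumption 3.2, we have $M=S$ in both $(\perp,(x,\Delta))$ and $(\perp,\Delta)$, and
$$\max\{L,\tau-1\}\le S\le4\tau L\ln(\tau+1).$$

A learner that must commit before seeing $x$ therefore faces exactly one new obstruction: balls in which the hypotheses cannot be pierced by a bounded number of points. Randomized learners can achieve sublinear regret despite this obstruction.

**Theorem 4.2 (Regret).** Consider any observed setting. If $1\le L\le T$ and $\Lambda:=L\ln(4eT/L)$, then
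$$\tfrac14\sqrt{LT}\ \le\ \mathrm{Reg}(T)\ \le\ 17\min\big\{\sqrt{K\Lambda T},\ \Lambda^{1/3}T^{2/3}\big\}.$$
If $L\ge T$, every learner makes at least $T/2$ expected mistakes on some realizable sequence. Hence sublinear regret is possible if and only if $L<\infty$.

**Theorem 4.3 (Sample complexity).** There is an absolute constant $C$ such that, in any observed setting and for all $\varepsilon\in(0,1)$,
$$n_0(1/10)\ge\frac D{60}-1,\qquad n(\varepsilon)\le C\min\Big\{K,\frac1\varepsilon\Big\}\frac{(D+1)\ln(e/\varepsilon)}{\varepsilon^2}.$$
Hence realizable and agnostic PAC learnability are both equivalent to $D<\infty$.

For completeness, we also treat the fourth setting, where the learner receives only two bits per round.

**Proposition 4.4 (No features observed).** In setting $(\perp,\perp)$, we have $M<\infty$ if and only if there are finitely many distinct functions $\rho_h$. Moreover, the following are equivalent:

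- (a) $n_0(\varepsilon)<\infty$ for every $\varepsilon>0$.
- (b) $\mathrm{Reg}(T)=o(T)$.
- (c) For every $\varepsilon>0$ there are $c>0$ and a random classifier, drawn without data, whose risk is at most $\varepsilon$ with probability at least $c$ under every realizable distribution.

**Tightness of Bounds.** Our lower bounds hold for every class. The mistake bounds in Theorem 4.1 are exact. At any fixed $\varepsilon\le1/10$, the sample complexity is $\Theta(D)$ for large $D$, and the number of rounds needed for average regret $\varepsilon$ is $\Theta(L)$. For a fixed class with $L\ge1$, regret is either linear or of order $\sqrt T$ up to a factor $\sqrt{\ln T}$.

## 5 Estimation

The upper bounds in Theorems 4.2 and 4.3 must work in setting $(\perp,\Delta)$, which raises three difficulties: (i) the losses of undeployed hypotheses are hidden, (ii) an accepted agent may conceal $x$, and (iii) $\mathcal H$ may be infinite. For the first, we bound each loss using the hypotheses at the same level and the closest better ones. For the second, we arrange that only rejected agents contribute to the estimate. The empty classifier, which no agent games, serves as a control arm.

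Fix $\gamma\in(0,1]$ and let $\kappa:=\min\{K,1/\gamma\}$. Given a finitely supported distribution $p$ on $\mathcal H$, we deploy the control $\varnothing$ with probability $\gamma/(1+\gamma)$, and otherwise a draw from $p$.

**Definition 5.1 (Windows and pseudo-outcomes).** Given $(x,y)$, list the levels at $x$ in the support of $p$ from worst to best. This means increasing order if $y=-1$ and decreasing order if $y=+1$. Tile $[0,1)$ in this order with one interval per level, of length equal to its $p$-mass. Give the control the interval $[1,1+\gamma)$.

If the level of $h$ occupies $[a,b)$, the *window* of $h$ is $J_h:=[a,b+\gamma)$. Draw $Z$ uniformly from the interval of the deployed arm. Set $O:=-\mathbf 1\{y=-1\}$ on control rounds and $O:=y\,\mathbf 1\{\hat y=-1\}$ otherwise. The *pseudo-outcome* of $h$ is
$$\hat c(h):=(1+\gamma)\,O\,\frac{\mathbf 1\{Z\in J_h\}}{|J_h|}.$$

If the agent is accepted, then $O=0$. If it is rejected, then $\Delta=x$. So $\hat c$ is always computable.

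**Proposition 5.1 (Valid lower bounds).** For every agent, the quantity $\underline\ell(h):=\mathbb E\hat c(h)+\mathbf 1\{y=-1\}$ satisfies $\underline\ell(h)\le\ell(h)$ on the support of $p$, and $\underline\ell(p)\ge\ell(p)-2\gamma$. Furthermore, $|\hat c(h)|\le2/\gamma$ and $\mathbb E\sum_hp(h)\hat c(h)^2\le2\kappa$.

The bound may be loose for an individual hypothesis, but it is accurate on average under $p$. This suffices to aggregate $N$ experts, where expert $e$ proposes a finitely supported distribution $\pi_{e,t}$ on $\mathcal H$ in round $t$. Proposals may depend on earlier observations and on randomness drawn in advance. With $\lambda:=\gamma/(4\kappa)$, we use
$$q_t(e)\propto\prod_{s<t}\big(1+\lambda\hat c_s(\pi_{e,s})\big)^{-1},\qquad p_t:=\sum_eq_t(e)\,\pi_{e,t}.$$

**Proposition 5.2 (Aggregation).** For every sequence of agents,
$$\mathbb E\sum_t\ell_t(p_t)\le\mathbb E\min_e\sum_t\ell_t(\pi_{e,t})+3\gamma T+\frac{8\kappa\ln N}{\gamma}.$$
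The deployed classifiers incur at most $\gamma T$ more loss in expectation.

It remains to replace an infinite class by finitely many experts. In the PAC model, we bound $\Pi$ in terms of $D$ and keep one hypothesis per level vector on a control sample. Online, each expert guesses which way the best hypothesis deviates from its own predictions. These guesses are made on control rounds and on simulated points. The right expert then depends on the learner's coins, which is why the minimum in Proposition 5.2 is inside the expectation.

## 6 Examples

**The dimensions differ.** The table lists four classes on $\mathbb N$ under ball manipulations. All have VC dimension one.

| Metric | Hypotheses ($i\ge1$) | $D$ | $L$ | $S$ |
|---|---|---|---|---|
| discrete | $\{0,i\}$ | 1 | 1 | 1 |
| discrete | $\{i\}$ | 1 | 1 | $\infty$ |
| discrete | $\{z:z\ge i\}$ | 1 | $\infty$ | $\infty$ |
| usual | $\{i\}$ | $\infty$ | $\infty$ | $\infty$ |

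In the discrete metric the balls are the singletons and $\mathbb N$, so $D$ and $L$ are the ordinary VC and Littlestone dimensions of these classes. In the first row, the learner deploys $\{0\}$, and its first mistake reveals $i$. In the second row $\tau=\infty$, and in the last row $K=\infty$.

**Known graphs.** Here $K\le2$. For every graph and every class with $1\le L\le T$, Theorem 4.2 gives
$$\tfrac14\sqrt{LT}\le\mathrm{Reg}(T)\le25\sqrt{LT\ln(4eT/L)},$$
even if only manipulated features are seen and the degree is infinite.

**Linear classifiers.** Halfspaces in a normed space $\mathbb R^d$ have $K=\infty$. With hidden radii they are therefore not PAC learnable, even when $x$ is seen in advance.

Now suppose the radii take only $k$ known values. The halfspace $\{z:w\cdot z\ge b\}$ accepts $(x,r)$ exactly when $w\cdot x+r\|w\|_*\ge b$, which is a halfspace in $(x,r)$. Sauer's lemma gives $\Pi(m)\le(emk/(d+2))^{d+2}$ for $m\ge d+2$, so $D=O(d\log 2k)$. At fixed accuracy, the sample complexity grows only logarithmically in the number of possible radii.

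## 7 Conclusion and Limitations

Under ball manipulations, a hypothesis affects an agent only through its level, and the agent's label orders the levels by correctness. This order is enough to learn from manipulated data, and it leads to a combinatorial characterization in every observed setting.

Several questions remain. We do not characterize learning with manipulation sets that are not nested. Condition (c) of Proposition 4.4 is probabilistic and is not a shattering dimension. For a given class, we have not determined the exact dependence of $n(\varepsilon)$ on $\varepsilon$, or of the regret on $K$. Finally, our regret bounds concern sequences fixed in advance, and our learners are not computationally efficient.

## A Appendix Overview

- Appendix B proves Theorem 4.1.
- Appendix C proves the results of Section 5.
- Appendices D and E use those results to prove Theorems 4.2 and 4.3.
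- Appendix F proves Proposition 4.4.
- Appendix G discusses related work.

## B Proof of Theorem 4.1

**Lemma B.1 (Pivot).** Suppose $L<\infty$. For every nonempty $V\subseteq\mathcal H$ and every $x$, some level $s_V(x)$ attained in $V$ at $x$ is such that both
$$V_x^<:=\{h\in V:\rho_h(x)<s_V(x)\}\quad\text{and}\quad V_x^>:=\{h\in V:\rho_h(x)>s_V(x)\}$$
have $L(\cdot)<L(V)$.

*Proof.* There are finitely many levels at $x$. Let $s$ be the least attained level with $L(\{h\in V:\rho_h(x)\le s\})=L(V)$. Minimality handles $V_x^<$. If $V_x^>$ is nonempty, choose $u$ in the next attained level but not in $s$. Then $u$ splits $V$ into $V_x^>$ and its complement. The complement has dimension $L(V)$, so $V_x^>$ cannot. ∎

### B.1 Setting $(x,\Delta)$

An adversary that descends a Littlestone tree and contradicts each decision forces $L$ mistakes, or arbitrarily many if $L=\infty$.

Conversely, maintain a class $V$ containing the target $h^*$, starting from $\mathcal H$. On seeing $x$, deploy a member of $V$ with level $s_V(x)$. A false negative shows that $h^*\in V_x^<$, and a false positive shows that $h^*\in V_x^>$. Each mistake thus lowers $L(V)$, which stays nonnegative.

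### B.2 Settings $(\perp,(x,\Delta))$ and $(\perp,\Delta)$

Write $V^u:=\{h\in V:h\cap u\ne\varnothing\}$ and $V_z:=\{h\in V:z\notin h\}$. By induction, $S(\cdot)$ is monotone under inclusion. Since $V\setminus V^u\subseteq V_z$ for every $z\in u$, another induction gives $L\le S$.

*Lower bound in $(\perp,(x,\Delta))$.* Let $u\in\mathcal U(x)$ witness $S(V)\ge k+1$, and let $f$ be the learner's next classifier. If $f$ misses $u$, present $(x,u,+1)$ and continue with $V^u$. Otherwise choose $z\in f\cap u$, present $(z,\{z\},-1)$, and continue with $V_z$. The learner errs, and the new class is consistent with the agent and has fan dimension at least $k$. Hence $M\ge S$.

*Upper bound in $(\perp,\Delta)$.* Suppose $S<\infty$, and maintain $V\ni h^*$. If $S(V)=k$, deploy $f:=\{z:S(V_z)<k\}$.

After a false positive, $\Delta\in f$ and $\Delta\notin h^*$. Pass to $V_\Delta$, which has smaller fan dimension.

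After a false negative, we see $x$ and know that $\rho_{h^*}(x)<\rho_f(x)$. Only finitely many levels are attained at $x$, so some $u'\in\rho_f(x)$ lies outside all attained levels below $\rho_f(x)$. Then $h^*\in V^{u'}$, and we pass to this class. Since $u'$ misses $f$, every $z\in u'$ has $S(V_z)\ge k$. As $S(V)=k$, it follows that $S(V^{u'})<k$.

Every mistake lowers $S(V)$, so $M\le S$.

### B.3 Comparison with $L$ and $\tau$

Suppose $k<\tau$. Choose $u\in\mathcal U(x)$ such that no $k$ points of $u$ meet all the hypotheses that meet $u$. For $k$ rounds, present $(x,u,+1)$ if $f$ misses $u$, and otherwise present $(z,\{z\},-1)$ with $z\in f\cap u$. Some hypothesis meets $u$ and avoids all the points $z$ used, so the sequence is realizable. Hence $S\ge\tau-1$.

For the upper bound, suppose $L$ and $\tau$ are finite. Say that $V$ *predicts acceptance* of $(x,u)$ if $u\notin s_V(x)$, and that it *endorses* $z$ if it predicts acceptance of $(z,\{z\})$. Call $V$ *coherent* if, whenever it predicts acceptance of $(x,u)$, it endorses a point of $P_u$.

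If coherence fails at $(x,u)$, every $h\in V$ either misses $u$ and lies in $V_x^>$, or contains some $z\in P_u$ and lies in $V_z^<$. So $V$ is a union of at most $\tau+1$ classes with smaller $L(\cdot)$.

The learner keeps a finite list of nonempty classes whose union contains $h^*$, starting from $\mathcal H$ alone. Class $V$ has weight $(\tau+1)^{L(V)}$, and $W$ denotes the total weight. Before each round, incoherent classes are split until none remain. This terminates and does not increase $W$. The learner then deploys the set $f$ of points endorsed by weight at least $W/(2\tau)$.

After a false positive, $\Delta\in f\setminus h^*$. Replace each $V$ that endorses $\Delta$ by $V_\Delta^>$. This removes weight at least $W/(4\tau)$.

After a false negative at $x$, replace each $V$ with $s_V(x)\ge\rho_f(x)$ by $V_x^<$. The remaining classes all predict acceptance of $(x,u')$ for a common $u'\in\rho_f(x)$. Each of them endorses a point of $P_{u'}$, which is disjoint from $f$, so together they weigh at most $W/2$. The update therefore removes weight at least $W/4$.

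After $m$ mistakes, $1\le W\le(\tau+1)^Le^{-m/(4\tau)}$. Thus $S=M\le4\tau L\ln(\tau+1)$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

For the analysis, draw $Z$ in every round. It is uniform on $[0,1+\gamma)$. By Proposition 3.1, the levels that err occupy exactly $[0,\theta)$, where $\theta:=\ell(p)$. For both labels, and on control rounds as well, $O=\mathbf 1\{Z<\theta\}-\mathbf 1\{y=-1\}$. Therefore
$$\underline\ell(h)=|J_h\cap[0,\theta)|\,/\,|J_h|.$$
This is at most one, and it is zero if $h$ is correct. So $\underline\ell(h)\le\ell(h)$.

An erring level $[a,b)$ of mass $m=b-a$ has $b\le\theta$. Its contribution to $\ell(p)-\underline\ell(p)$ is
$$\frac{m\,(b+\gamma-\theta)_+}{m+\gamma}\le\min\{m,\gamma\},$$
which vanishes unless $b>\theta-\gamma$. At most one such level starts below $\theta-\gamma$, and the others have total mass at most $\gamma$. The sum is thus at most $2\gamma$.

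Finally, $|J_h|\ge\gamma$ gives $|\hat c(h)|\le2/\gamma$. Also $\mathbb E\hat c(h)^2\le2/|J_h|$, and the sum of $m/(m+\gamma)$ over all levels is at most $\min\{K,1/\gamma\}$. ∎

### C.2 Proof of Proposition 5.2

Let $z_{e,t}:=\lambda\hat c_t(\pi_{e,t})$, so that $|z_{e,t}|\le1/2$. Let $\Phi_t:=\sum_e\prod_{s<t}(1+z_{e,s})^{-1}$ and $v_t:=\sum_hp_t(h)\hat c_t(h)^2$. The inequality $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, together with Jensen's inequality, gives
$$\ln(\Phi_{t+1}/\Phi_t)\le-\lambda\hat c_t(p_t)+2\lambda^2v_t.$$
Summing over $t$ and using $\Phi_1=N$, we obtain for every $e$
$$\lambda\sum_t\hat c_t(p_t)\le\ln N+\sum_t\ln(1+z_{e,t})+2\lambda^2\sum_tv_t.\tag{1}$$

Put $c_t:=\ell_t-\mathbf 1\{y_t=-1\}$ and $Q_e:=\prod_t(1+z_{e,t})\exp(-\lambda c_t(\pi_{e,t}))$. By Proposition 5.1, each factor has conditional mean at most one given the past. Hence $\mathbb EQ_e\le1$ and $\mathbb E\ln\sum_eQ_e\le\ln N$. Moreover,
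$$\sum_t\ln(1+z_{e,t})\le\ln\sum_{e'}Q_{e'}+\lambda\sum_tc_t(\pi_{e,t}).\tag{2}$$

Substitute (2) into (1), minimize over $e$, take expectations, and divide by $\lambda$. The terms $\mathbf 1\{y_t=-1\}$ cancel, and Proposition 5.1 yields
$$\mathbb E\sum_t\ell_t(p_t)-2\gamma T\le\mathbb E\min_e\sum_t\ell_t(\pi_{e,t})+\frac{2\ln N}\lambda+4\lambda\kappa T.$$
With $\lambda=\gamma/(4\kappa)$, this is the first claim. The second holds because the control is deployed with probability at most $\gamma$. ∎

## D Proof of Theorem 4.2

### D.1 Upper bound

We use the minimax theorem for Littlestone games (Hanneke et al., 2021). It states that if the rows of a $\{0,1\}$-valued payoff matrix have finite Littlestone dimension, then $\inf\sup=\sup\inf$ over finitely supported mixed strategies.

**Lemma D.1.** Suppose $L<\infty$. For every nonempty $V\subseteq\mathcal H$, at least one of the following holds.

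- (a) There is a finitely supported $\pi_V$ on $V$ with $\pi_V\{h:\rho_h(x)\ne s_V(x)\}\le2\gamma$ for all $x$.
- (b) There is a finitely supported $\mu_V$ on $\mathcal X$ with $\mu_V\{x:\rho_h(x)\ne s_V(x)\}\ge\gamma$ for all $h\in V$.

*Proof.* Consider the matrix $\mathbf 1\{\rho_h(x)\ne s_V(x)\}$, and suppose its rows $h\in V$ shatter a tree of depth $n$. For each path, take a hypothesis $h$ realizing it, and walk down the path with a class $V'$, initially $V$. At a node $x$, record whether $\rho_h(x)$ is below, equal to, or above $s_{V'}(x)$. If it differs, replace $V'$ by the corresponding class of Lemma B.1 and repeat at the same node. If it is equal, descend.

The record has $n$ equalities and at most $L$ other symbols. It determines the levels of $h$ along the path, and hence the path itself. So $2^n\le(L+1)(2(n+L))^L$, which bounds $n$.

The minimax theorem therefore applies. If the value of the game is below $2\gamma$, then (a) holds. Otherwise (b) holds. ∎

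*The experts.* Draw independent uniform seeds $\xi_1,\dots,\xi_T$ in advance. There is one expert for each string $\sigma\in\{<,0,>\}^{2T}$ with at most $L$ nonzero entries, so
$$N=\sum_{i\le L}\binom{2T}i2^i\le(4eT/L)^L=e^\Lambda.$$
Write $V_x^0:=V$. Expert $\sigma$ starts with $V=\mathcal H$, reads the seeds in order at its own pace, and acts as follows in round $t$.

1. While $V$ fails (a), it uses its next seed $\xi_j$ to draw $x\sim\mu_V$, and replaces $V$ by $V_x^{\sigma_j}$.
2. It proposes $\pi_V$.
3. If the control is deployed, so that $x_t$ is seen, it replaces $V$ by $V_{x_t}^{\sigma_{T+t}}$.

An expert that runs out of seeds, or whose class becomes empty, *retires* and thereafter proposes a fixed hypothesis.

*One expert is good.* Let $h^*$ minimize the loss on the fixed sequence. Consider the process that follows steps 1–3 but always uses the true comparison of $\rho_{h^*}(x)$ with $s_V(x)$, with $0$ for equality. It keeps $h^*\in V$, so by Lemma B.1 it takes at most $L$ nonzero steps. On every outcome it therefore coincides with some expert.

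The trajectory of this process depends only on the fixed sequence, the seeds it has read, and the control coins. Conditionally on its own history, each new seed or coin is fresh. This has three consequences.

- By (b), each seed yields a nonzero step with probability at least $\gamma$. The process thus reads at most $L/\gamma$ seeds in expectation, and it retires with probability at most $L/(\gamma T)$.
- Before retirement, each round with $\rho_{h^*}(x_t)\ne s_V(x_t)$ yields a nonzero step with probability $\gamma/(1+\gamma)\ge\gamma/2$. There are at most $2L/\gamma$ such rounds in expectation.
- In every other round before retirement, (a) gives $\ell_t(\pi_V)\le\ell_t(h^*)+2\gamma$.

Hence $\mathbb E\min_e\sum_t\ell_t(\pi_{e,t})\le\sum_t\ell_t(h^*)+2\gamma T+3L/\gamma$. By Proposition 5.2,
$$\mathrm{Reg}(T)\le6\gamma T+11\kappa\Lambda/\gamma.$$
Take $\gamma=\sqrt{K\Lambda/T}$ or $\gamma=(\Lambda/T)^{1/3}$. If the chosen value exceeds one, the corresponding bound exceeds $T$ and is trivial. If $L=0$, all hypotheses have the same loss, and deploying any one of them gives zero regret.

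### D.2 Lower bound

We follow Ben-David et al. (2009). Split the rounds into $L$ blocks, each of length at least $\lfloor T/L\rfloor\ge T/(2L)$. In each block, present the current node $(x,u)$ of a Littlestone tree with independent uniform labels, then descend according to the majority label.

Any learner errs $T/2$ times in expectation. Some hypothesis agrees with every majority. By Khintchine's inequality, its expected advantage in a block of length $k$ is at least $\sqrt{k/8}$. The regret is thus at least $L\sqrt{T/(16L)}=\sqrt{LT}/4$.

If $L\ge T$, use $T$ blocks of length one. The resulting sequence is realizable. ∎

## E Proof of Theorem 4.3

Let $k=(k_1,\dots,k_m)$ be a vector of positive integers. Call a nonempty set $G$ of words of length $m$ *$k$-regular* if, for each $j$, every prefix of length $j-1$ occurring in $G$ has exactly $k_j$ one-letter extensions occurring in $G$. Then $|G|=\prod_jk_j$.

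**Lemma E.1.** Let $F$ be a finite set of words of length $m$, and let $0<B\le m$. If $|F|>(9m/B)^B$, then $F$ has a regular subset of size greater than $2^B$.

*Proof.* We first show by induction on $m$ that $F$ has $k$-regular subsets for at least $|F|$ different vectors $k$. The case $m=0$ is trivial. For a letter $a$, let $F_a$ be the set of continuations of $a$ in $F$. For a vector $k'$ of length $m-1$, let $r(k')$ count the letters $a$ for which $F_a$ has a $k'$-regular subset. Then $F$ has a $(k_1,k')$-regular subset for each $k_1\le r(k')$. By induction, $\sum_{k'}r(k')\ge\sum_a|F_a|=|F|$.

Next put $s:=\log_2(4m/B)\ge2$. Then $\zeta(s)-1\le2^{-s}\cdot4(\zeta(2)-1)\le3\cdot2^{-s}$, where $\zeta$ is the Riemann zeta function. The number of vectors with $\prod_jk_j\le2^B$ is therefore at most
$$\sum_k\Big(\frac{2^B}{\prod_jk_j}\Big)^s=2^{sB}\zeta(s)^m\le(4m/B)^Be^{3B/4}\le(9m/B)^B.$$
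So one of the vectors found above has a larger product. ∎

### E.1 Upper bound

Suppose $D<\infty$ and let $B:=D+1$. We claim that
$$\Pi(m)\le(9m/B)^B\qquad\text{for }m\ge B.\tag{3}$$
Otherwise, Lemma E.1 gives a regular set $G$ of level vectors with $m':=\lfloor\log_2|G|\rfloor\ge B$. At most $m'$ coordinates have $k_j\ge2$, and any two members of $G$ first differ at such a coordinate. So $\Pi(m')\ge|G|\ge2^{m'}$, contradicting $m'>D$.

Let $\eta:=\varepsilon/20$, and fix $h^*$ with risk within $\eta$ of the infimum. Deploy $\varnothing$ for $m$ rounds, which reveals $x_1,\dots,x_m$. Keep one hypothesis for each level vector on these points.

We use the following bound of Blumer et al. (1989). For a set family with growth function at most $\Pi$ and for $m\ge8/\eta$, an i.i.d. sample of size $m$ misses some member of measure above $\eta$ with probability at most $2\Pi(2m)2^{-\eta m/2}$. Apply it to the sets $\{x:\rho_h(x)\ne\rho_{h^*}(x)\}$. By (3), some $m=O(B\ln(e/\eta)/\eta)$ makes the failure probability at most $\eta$. Equal levels give equal losses, so the representative of $h^*$ has expected excess risk at most $3\eta$.

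The number $N$ of representatives satisfies $\ln N=O(B\ln(e/\varepsilon))$, again by (3). Use them as constant experts in Proposition 5.2, with $\gamma=\eta/4$, for $T=1+\lceil8\kappa\ln N/(\gamma\eta)\rceil$ fresh agents. Output a draw from $p_t$ for a uniformly random $t$.

Agent $t$ is independent of $p_t$, so the output has expected excess risk at most $3\eta+2\eta=\varepsilon/4$. The output lies in $\mathcal H$, so its excess risk is nonnegative, and Markov's inequality gives success probability at least $3/4$. The total $m+T$ has the stated order.

### E.2 Lower bound

It suffices to treat setting $(x,\Delta)$. Take any $m\ge1$ with $\Pi(m)\ge2^m$. Since $2^m>54^{m/6}$, Lemma E.1 gives a $k$-regular set $G$ of level vectors with $b:=\log_2|G|>m/6$. Delete the coordinates with $k_j=1$, which preserves regularity and size.

*The distributions.* For each coordinate $j$, let $s_1<\dots<s_r$ be the levels at $x_j$ that occur in $G$, so $r\ge2$. Choose $u_i\in s_{i+1}\setminus s_i$ for $i<r$. These sets increase with $i$.

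Given $g\in G$, generate an agent as follows. Draw $j$ with probability $(\log_2k_j)/b$, and let $g_j=s_i$. Then choose uniformly among those of $(x_j,u_i,+1)$ and $(x_j,u_{i-1},-1)$ that are defined. Any hypothesis with level vector $g$ has zero risk.

*A fixed classifier rarely succeeds.* At $x_j$, a classifier $f$ rejects exactly $u_1,\dots,u_{i'-1}$ among the chosen sets, for some $i'$. Set $\hat g_j:=s_{i'}$. If $\hat g_j\ne g_j$, then $f$ errs with probability at least $1/2$ given $j$. Risk at most $1/10$ therefore requires
$$A:=\sum_j\mathbf 1\{\hat g_j=g_j\}\log_2k_j\ge4b/5.$$

Let $g$ be uniform on $G$. Given the earlier coordinates, $g_j=\hat g_j$ has probability at most $1/k_j$. Since $2-1/k\le k^{3/5}$ for every integer $k\ge2$,
$$\mathbb E2^A\le\prod_j(2-1/k_j)\le2^{3b/5}.$$
By Markov's inequality, a fixed $f$ succeeds with probability at most $2^{-b/5}$.

*The learner has few possible outputs.* Let all agents at $x_j$ who move under $f$ go to one fixed point of $f$, lying in the smallest $u_i$ that meets $f$. For balls, take a nearest point if one exists. Then $\Delta$ is determined by $j$, $f$ and $\hat y$.

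Condition on the learner's randomness and on the $n$ sampled indices, which are independent of $g$. The output is now determined by the $2n$ bits $(y_t,\hat y_t)$, so it lies in a fixed set of at most $4^n$ classifiers. Success with probability $3/4$ requires $4^n2^{-b/5}\ge3/4$, and hence $n\ge m/60-1$. Taking the supremum over $m$ completes the proof. ∎

## F Proof of Proposition 4.4

If there are finitely many functions $\rho_h$, the learner can try them in turn. Conversely, suppose $M<\infty$. For each $h$, present agents on which the deployed $f$ disagrees with $h$, labeled by $h$, until $\rho_f=\rho_h$. This takes at most $M$ rounds, each conveying one bit. So there are fewer than $2^{M+1}$ functions $\rho_h$.

(a) ⇒ (c). Run the learner for $n=n_0(\varepsilon)$ rounds on uniformly guessed feedback. For any sample and any internal randomness, the guess matches the true feedback with probability $4^{-n}$. So we may take $c=\frac34\,4^{-n}$.

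(c) ⇒ (b). Draw $N=\lceil c^{-1}\ln(1/\varepsilon)\rceil$ independent copies of the random classifier. Apply (c) to the empirical distribution of the rounds on which the best hypothesis is correct; if there are none, regret is at most zero. With probability at least $1-\varepsilon$, some copy loses at most $\varepsilon T$ more than that hypothesis. Exp3 has regret $O(\sqrt{NT\ln N})$ against $N$ arms (Auer et al., 2002), so $\limsup_T\mathrm{Reg}(T)/T\le2\varepsilon$.

(b) ⇒ (a). Output the classifier deployed in a uniformly random round. Under a realizable distribution its expected risk is $o(1)$, and Markov's inequality finishes the proof. ∎

## G Related Work

**Strategic Classification.** Shao et al. (2023) introduced the model. They also ordered hypotheses by distance in their Strategic Halving algorithm, which makes $\log_2|\mathcal H|$ mistakes in setting $(x,\Delta)$. Ahmadi et al. (2023, 2024) and Cohen et al. (2024) study a graph shared by all agents. Our fan dimension is the analogue for hidden radii of the strategic Littlestone dimension. The biased vote in Appendix B.3 and exploration with a constant classifier both go back to Ahmadi et al. (2023). Hutton et al. (2026) estimate a loss shifted by a term common to all hypotheses, as we do. In their model the graph is known, so seeing $x$ reveals every loss. Filmus et al. (2026) give sufficient conditions for learnability under known costs.

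**Online Learning.** Lemma B.1 adapts the standard optimal algorithm of Littlestone (1988). The piercing number plays the role of the dual Helly number in Hanneke et al. (2021), and Appendix B.3 parallels their bound for full feedback. They also give randomized proper learners for Littlestone classes under full feedback. Our experts extend those of Ben-David et al. (2009) to a learner that misses most instances. The aggregation rule is a variant of Exp4 (Auer et al., 2002), and the extra $\gamma$ in each window resembles implicit exploration (Neu, 2015).

**Combinatorial Dimensions.** The quantity $D$ is the exponential dimension of Brukhim et al. (2022), applied to level functions. The first half of Lemma E.1 is a multivalued form of order shattering (Anstee et al., 2002). Condition (c) of Proposition 4.4 is a strategic form of the probabilistic representations of Beimel et al. (2013).

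**Partial Identification.** Our windows follow the construction of Zhang et al. (2026), who use agreeing models and the closest better or worse models to bound an untrialed one. They work with a fixed trial, where the bounds can remain wide. Here the deployment distribution moves toward hypotheses whose bounds look favorable, so accuracy on average is enough.
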